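\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbf{S}}
\newcommand{\rH}{\widetilde{H}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily On principal angles between convex cones in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
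\maketitle

\begin{abstract}
In 1875, Jordan described the position of two linear subspaces by a list of
principal angles. The first entry of this list, the minimal angle, has been
studied for convex cones by Deutsch and Hundal and by Bauschke, Ouyang and Wang.

We define higher principal angles between two closed convex cones through the
homology of a family of sets which, for acute $t$, represent the pairs of unit
vectors making an angle less than $t$. Our main theorem holds in every Hilbert
space: for each $t$, at most one independent homology class survives a doubling
of $\tan(t/2)$, and such classes occur in order of degree, at most once in each
degree. For acute angles, this is the pattern produced by a subspace and one half
of a subspace. The factor $2$ is optimal: with any smaller factor, $2^{m}$
independent classes can survive in $\RR^{3m}$. We also prove that principal angles
persist under small perturbations and that, in finite dimensions, passing to the
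polar cones replaces them by their supplements. Applications concern the rates of
under-relaxed simultaneous projections and a law of inertia for cones.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\[
\boxed{\text{$\HH\neq\{0\}$ is a real Hilbert space and $K_1,K_2$ are nonempty
closed convex cones in $\HH$.}}
\]

Jordan \cite{Jordan} showed that two subspaces of a Euclidean space are determined
up to isometry by their dimensions and their principal angles
$\theta_1\le\theta_2\le\cdots$. The angles of Dixmier and of Friedrichs are the
first entry and the first nonzero entry of this list. Deutsch and Hundal \cite{DH}
extended these two angles to convex sets by means of conical hulls. Bauschke,
Ouyang and Wang \cite{BOW} characterized the positivity of the minimal angle and
studied the vectors attaining it. They also found that, in finite dimensions, the
pairs $(K_1,K_2)$ and $(K_1^{\ominus},K_2^{\oplus})$ can both have a positive
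minimal angle only if the cones are subspaces. The Friedrichs angle is invariant
under orthogonal complementation (see \cite{Solmon,BKM}), but examples in
\cite{BOW,BOW2} show that its extension to cones is not invariant under polarity.
In another direction, Seeger and Sossa \cite{SS} studied the \emph{critical
angles} of two cones, which are defined by first-order optimality conditions, and
showed that duality reflects the proper ones (see also \cite{OSS}).

We ask how much of the rest of Jordan's list survives for cones. The list counts
dimensions of subspaces, and a cone need not contain any nonzero subspace. We
therefore count homology classes instead. For $0<t<\pi$, set
\begin{equation}\label{eq:Omega}
\Omega_t:=\big\{(x,y)\in K_1\times K_2 ~:~
2\innp{x,y}>(\norm{x}^2+\norm{y}^2)\cos t\big\}.
\end{equation}
For $t\le\pi/2$, this set deforms onto the pairs of unit vectors that make an angle
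less than $t$. Let $\beta_k(s,t)$ be the rank of the map in reduced homology of
degree $k-1$ induced by $\Omega_s\subseteq\Omega_t$. For two finite-dimensional
subspaces and $t\le\pi/2$, it equals $1$ if $\theta_k<s\le t\le\theta_{k+1}$ and $0$
otherwise. Accordingly, we call the values at which the homology of $\Omega_t$
changes the \emph{principal angles} of $(K_1,K_2)$. Define
$\hat t\in\left]t,\pi\right[$ by
\[
\tan(\hat t/2)=2\tan(t/2).
\]
We obtain the following results.
\begin{enumerate}
\item[\textbf{R1:}] For arbitrary $\HH$, $K_1$ and $K_2$, there are numbers
$0=a_0\le b_0\le a_1\le b_1\le\cdots\le\pi$ such that, for $s\le t$, the rank
$\beta_k(s,\hat t\,)$ equals $1$ if $a_k<s\le t\le b_k$ and $0$ otherwise
(Theorem~\ref{thm:main}). For $t\le\pi/2$ and any finite range of $k$, these are
the numbers $\beta_k(s,t)$ of a subspace and one half of a subspace
(Corollary~\ref{cor:model}). The threshold is sharp: whenever $s\le t\le\pi/2$ and
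$t<\hat s$, there are polyhedral cones in $\RR^{3m}$ with $\beta_m(s,t)\ge2^m$
(Example~\ref{ex:sharp}).

\item[\textbf{R2:}] If $\dim\HH=n<\infty$, then the principal angles of
$(K_1^{\ominus},K_2^{\ominus})$ are the supplements of those of $(K_1,K_2)$, and the
index $k$ corresponds to $n-k$ (Theorem~\ref{thm:duality}). The finite-dimensional
forms of the invariance of the Friedrichs angle and of the dichotomy in \cite{BOW}
are both special cases.

\item[\textbf{R3:}] Principal angles persist under small perturbations of the cones
(Theorem~\ref{thm:stable}). In finite dimensions, those different from $\pi/2$ are
attained by critical pairs (Theorem~\ref{thm:vectors}). In every Hilbert space,
they correspond exactly to the rates at which the set of slow starting points of
under-relaxed simultaneous projections changes its homology
(Theorem~\ref{thm:rates}).
\end{enumerate}

The main result is R1, which involves no compactness assumption and no constant
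depending on the dimension or on $k$. We know of no earlier result of this kind for
cones. Several tools are borrowed. Persistent Betti numbers, homological critical
values and the interleaving argument behind their stability are those of
\cite{CEH}; compare the essential values of \cite{DL}. Alexander duality was
applied to persistence in \cite{EK}. Lemma~\ref{lem:transfer} is a homotopy form of
Toland's duality \cite{Toland}, in the spirit of \cite{TZ}. The vanishing cup
product in Lemma~\ref{lem:key} is a device of Lusternik--Schnirelmann theory, used
on product spaces in \cite{Farber}.

Section~\ref{sec:prelim} gathers auxiliary material. Section~\ref{sec:principal}
introduces principal angles and treats stability, attainment and polarity.
Section~\ref{sec:main} is devoted to R1, and Section~\ref{sec:appl} to applications.

We write $\mathbb{N}=\{0,1,2,\dots\}$, $\RR_+=\left[0,\infty\right[$ and
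$\RR_{++}=\left]0,\infty\right[$. The closed unit ball and the unit sphere of $\HH$
are $\mathbf{B}_{\HH}$ and $\Sph_{\HH}$. For a closed convex cone $K$, the projector
is $\Pro_K$, the polar cone is
$K^{\ominus}=\{u : (\forall x\in K)\ \innp{x,u}\le0\}$, and
$K^{\oplus}=-K^{\ominus}$. We abbreviate $\Pro_i=\Pro_{K_i}$. The \emph{minimal
angle} of $(K_1,K_2)$ is the angle in $[0,\pi/2]$ with cosine
$\sup\{\innp{x,y}: x\in K_1\cap\mathbf{B}_{\HH},\ y\in K_2\cap\mathbf{B}_{\HH}\}$.
Homology and cohomology are singular, with coefficients in a fixed field
$\mathbb{F}$, and a tilde denotes the reduced groups. Thus $\rH_{-1}(Y)$ is
$\mathbb{F}$ if $Y=\varnothing$ and $0$ otherwise. Ranks take values in
$\mathbb{N}\cup\{\infty\}$.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Cones and projectors}

\begin{fact}\label{fact:moreau}{\rm(See \cite[Chapters~4, 6 and 12]{BC}.)}
Let $K$ be a nonempty closed convex cone in a Hilbert space. Then $p=\Pro_Kz$ if and
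only if $p\in K$, $z-p\in K^{\ominus}$ and $z-p\perp p$. Moreover,
$\norm{z}^2=\norm{\Pro_Kz}^2+\norm{\Pro_{K^{\ominus}}z}^2$, and $\Pro_K$ is monotone,
nonexpansive and equal to the gradient of $\frac12\norm{\Pro_K\cdot}^2$. In
particular, $\innp{w,z}\le\innp{w,\Pro_Kz}$ for $w\in K$, and
$\innp{\Pro_Kz,z}=\norm{\Pro_Kz}^2$.
\end{fact}

\begin{lemma}\label{lem:transfer}
Let $L\colon\mathcal{X}\to\mathcal{Y}$ be a bounded linear operator between Hilbert
spaces, let $K\subseteq\mathcal{X}$ be a nonempty closed convex cone, and let
$\lambda>0$. Then $L$ restricts to a homotopy equivalence
\[
\{w\in K\smallsetminus\{0\} : \norm{Lw}>\lambda\norm{w}\}\longrightarrow
\{z\in\mathcal{Y}\smallsetminus\{0\} : \norm{\Pro_KL^*z}>\lambda\norm{z}\}.
\]
The same holds with $\ge$ in place of $>$ in both sets.
\end{lemma}

\begin{proof}
Call nonzero vectors $w\in K$ and $z\in\mathcal{Y}$ \emph{partners} if
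$\innp{Lw,z}>\lambda\norm{w}\norm{z}$ (with $\ge$ for the second statement). By
Cauchy--Schwarz and Fact~\ref{fact:moreau}, partners belong to the two displayed
sets. The partners of a given vector form a convex set. Every $w$ in the first set
is a partner of $Lw$, and every $z$ in the second set is a partner of $\Pro_KL^*z$.
Hence $L$ and $\Pro_KL^*$ map the two sets into each other. Furthermore, $w$ and
$\Pro_KL^*Lw$ are both partners of $Lw$, while $z$ and $L\Pro_KL^*z$ are both
partners of $\Pro_KL^*z$. So both compositions are homotopic to the identity along
line segments.
\end{proof}

\subsection*{Homology}

We write $u(\gamma)$ for the value of a cohomology class $u$ on a homology class
$\gamma$; it is $0$ if their degrees differ. The unit class $1$ vanishes on every
reduced homology class of nonnegative degree.

\begin{fact}\label{fact:hom}{\rm(See \cite[Chapters~2 and 3]{Hatcher}.)}
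Let $Y$ be a topological space. Then the following hold:
\begin{enumerate}
\item\label{hom:limit} If $Y$ is the union of an increasing family of open sets
$Y_r$, then $\rH_*(Y)=\varinjlim\rH_*(Y_r)$.
\item\label{hom:complex} Every class in $\rH_q(Y)$, $q\ge0$, is the image under a
continuous map of a reduced class of a finite simplicial complex of dimension at
most $q$.
\item\label{hom:cross} $H^q(Y)$ is the dual space of $H_q(Y)$, and cross products
satisfy $(u\times v)(\gamma\times\alpha)=\pm u(\gamma)v(\alpha)$.
\item\label{hom:cup} If $Y=O\cup V$ with $O,V$ open, and if $u,v\in H^*(Y)$ restrict
to zero on $O$ and on $V$, respectively, then $u\smile v=0$.
\end{enumerate}
\end{fact}

\begin{fact}[Alexander duality]\label{fact:alex}
{\rm(See \cite[Section~6.2]{Spanier}.)}
Let $\dim\HH=n<\infty$. For a compact set $F\subseteq\Sph_{\HH}$, let
$\check H^j(F)$ be the direct limit of $\rH^j(O)$ over the open neighbourhoods $O$ of
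$F$ in $\Sph_{\HH}$. Then
$\rH_{k-1}(\Sph_{\HH}\smallsetminus F)\cong\check H^{n-k-1}(F)$ for every $k$,
naturally with respect to inclusions of compact sets.
\end{fact}

\subsection*{Interlacing}

\begin{fact}\label{fact:FP}{\rm\cite{FP}}
Let $\lambda_0\ge\mu_1\ge\lambda_1\ge\cdots\ge\mu_m\ge\lambda_m$ be real numbers.
Then there is a real symmetric matrix with eigenvalues $\lambda_0,\dots,\lambda_m$
whose leading $m\times m$ submatrix has eigenvalues $\mu_1,\dots,\mu_m$.
\end{fact}

\section{Principal angles of convex cones}\label{sec:principal}

\begin{definition}
Let $\Omega_t$ be as in \eqref{eq:Omega}. For $k\in\mathbb{N}$ and $0<s\le t<\pi$, set
\[
\beta_k(s,t):=\operatorname{rank}
\big(\rH_{k-1}(\Omega_s)\to\rH_{k-1}(\Omega_t)\big).
\]
A number $\theta\in\left]0,\pi\right[$ is a \emph{principal angle} of $(K_1,K_2)$ if
each of its neighbourhoods contains numbers $s<t$ for which
$\rH_*(\Omega_s)\to\rH_*(\Omega_t)$ is not bijective. When necessary, we write
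$\Omega_t(K_1,K_2)$ and $\beta_k(K_1,K_2;s,t)$.
\end{definition}

If $[s,t]$ contains no principal angle, then $\rH_*(\Omega_s)\to\rH_*(\Omega_t)$ is
bijective, as one sees by subdividing $[s,t]$. Note also that
$\Omega_t=\bigcup_{s<t}\Omega_s$, so Fact~\ref{fact:hom}\ref{hom:limit} applies. We
shall use the function and the sets
\[
\varphi\colon\Sph_{\HH}\to[-1,1]\colon
z\mapsto\norm{\Pro_1z}^2+\norm{\Pro_2z}^2-1,
\qquad U_t:=\{z\in\Sph_{\HH}:\varphi(z)>\cos t\}.
\]

\begin{lemma}\label{lem:models}
Let $0<t<\pi$. Then the following hold:
\begin{enumerate}
\item\label{mod:tan}
$\Omega_t=\{(x,y)\in K_1\times K_2:\norm{x-y}<\tan(t/2)\norm{x+y}\}$.
\item\label{mod:sphere} The map $(x,y)\mapsto(x+y)/\norm{x+y}$ is a homotopy
equivalence from $\Omega_t$ to $U_t$.
\item\label{mod:unit} If $t\le\pi/2$, then $\Omega_t$ deformation retracts onto the
set of pairs of unit vectors $x\in K_1$, $y\in K_2$ with $\innp{x,y}>\cos t$.
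\item\label{mod:min} If the cones are not both $\{0\}$ and their minimal angle is
positive, then it is their least principal angle.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{mod:tan}: Square the inequality and expand.

\ref{mod:sphere}: Apply Lemma~\ref{lem:transfer} with $K=K_1\times K_2$,
$L(x,y)=x+y$ and $\lambda^2=1+\cos t$, and then normalize.

\ref{mod:unit}: Here a pair $(x,y)\in K_1\times K_2$ lies in $\Omega_t$ if and only if
$x,y\ne0$ and $\innp{x/\norm{x},y/\norm{y}}>\frac12(r+r^{-1})\cos t$, where
$r=\norm{x}/\norm{y}$. The homotopy $(x/\norm{x}^{\mu},y/\norm{y}^{\mu})$,
$0\le\mu\le1$, moves $r$ monotonically to $1$, so it stays in $\Omega_t$.

\ref{mod:min}: For $t>\pi/2$, the set $\Omega_t$ contains a pair $(x,0)$ or $(0,y)$.
Together with \ref{mod:unit}, this shows that $\Omega_t$ is empty exactly when $t$
does not exceed the minimal angle.
\end{proof}

The map in Lemma~\ref{lem:models}\ref{mod:sphere} does not depend on $t$. Hence the
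numbers $\beta_k$ and the principal angles may be computed from the sets $U_t$.

For finite-dimensional subspaces $M$ and $N$, the \emph{Jordan angles}
$\theta_1(M,N)\le\theta_2(M,N)\le\cdots$ are the arccosines of the singular values of
$\Pro_N|_M$. We put $\theta_0(M,N)=0$, and $\theta_j(M,N)=\pi/2$ for $j>\dim M$.

\begin{example}\label{ex:linear}
Let $M,N$ be finite-dimensional subspaces and let $u\in M\smallsetminus\{0\}$. Set
$M':=M\cap\{u\}^{\perp}$ and $M^+:=\{x\in M:\innp{x,u}\ge0\}$; we call $M^+$ a
\emph{half-subspace}. Let $0<s\le t\le\pi/2$. Then the following hold:
\begin{enumerate}
\item\label{lin:sub} $\beta_k(M,N;s,t)$ is $1$ if
$\theta_k(M,N)<s\le t\le\theta_{k+1}(M,N)$ and $0$ otherwise. The principal angles of
$(M,N)$ other than $\pi/2$ are the Jordan angles in $\left]0,\pi/2\right[$ and their
supplements.
\item\label{lin:half} $\beta_k(M^+,N;s,t)$ is $1$ if
$\theta_k(M',N)<s\le t\le\theta_{k+1}(M,N)$ and $0$ otherwise.
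\end{enumerate}
\end{example}

\begin{proof}
\ref{lin:sub}: The nonzero eigenvalues of the quadratic form $2\innp{x,y}$ on
$M\times N$ are the nonzero numbers $\pm\cos\theta_j(M,N)$, $j\ge1$. For $0<r<\pi$,
let $E_r$ be the span of the eigenvectors with eigenvalue greater than $\cos r$.
Shrinking the component orthogonal to $E_r$ deforms $\Omega_r(M,N)$ onto
$E_r\smallsetminus\{0\}$. The spaces $E_r$ increase with $r$, and for $r\le\pi/2$
their dimension is $\nu(r):=\#\{j\ge1:\theta_j(M,N)<r\}$. Both assertions follow.

\ref{lin:half}: Define $\nu'(r)$ in the same way for $(M',N)$, and set
\begin{equation}\label{eq:q}
q_r(x,y):=(\norm{x}^2+\norm{y}^2)\cos r-2\innp{x,y}.
\end{equation}
Let $r\le\pi/2$. Then $\nu(r)$ and $\nu'(r)$ are the negative indices of $q_r$ on
$V:=M\times N$ and on the hyperplane $V':=M'\times N$, so $\nu'(r)\le\nu(r)$. For all
but finitely many $r$, both forms are nondegenerate. In that case
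$M^+\times N=V'+\RR_+f$, where $f$ is $q_r$-orthogonal to $V'$ and $q_r(f)\ne0$. If
$q_r(f)>0$, then $\nu'(r)=\nu(r)$, and shrinking the $f$-component deforms
$\Omega_r(M^+,N)$ onto $\Omega_r(M',N)$. If $q_r(f)<0$, then $\nu'(r)<\nu(r)$, and
$\Omega_r(M^+,N)$ is star-shaped with respect to $f$.

The functions $\nu$ and $\nu'$ are left-continuous. By
Fact~\ref{fact:hom}\ref{hom:limit}, it follows for \emph{every} $r\le\pi/2$ that
$\rH_*(\Omega_r(M',N))\to\rH_*(\Omega_r(M^+,N))$ is bijective if $\nu'(r)=\nu(r)$, and
that its target is zero otherwise. In view of \ref{lin:sub}, the number
$\beta_k(M^+,N;s,t)$ is $1$ if $\nu'(s)=\nu(s)=\nu'(t)=\nu(t)=k$ and $0$ otherwise.
These equalities amount to $\nu'(s)\ge k\ge\nu(t)$, which is the stated condition.
\end{proof}

\subsection*{Stability and principal vectors}

\begin{theorem}\label{thm:stable}
For nonempty closed convex cones $K_1',K_2'$ in $\HH$, let $\delta_i$ be the Hausdorff
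distance between $K_i\cap\mathbf{B}_{\HH}$ and $K_i'\cap\mathbf{B}_{\HH}$, and set
$\varepsilon:=2(\delta_1+\delta_2)$. Then the following hold:
\begin{enumerate}
\item\label{st:weyl} If $0<s\le s'\le t'\le t<\pi$, $\cos s-\cos s'\ge\varepsilon$ and
$\cos t'-\cos t\ge\varepsilon$, then
\[
\beta_k(K_1,K_2;s,t)\le\beta_k(K_1',K_2';s',t').
\]
\item\label{st:lsc} If an open interval $I\subseteq\left]0,\pi\right[$ contains a
principal angle of $(K_1,K_2)$, then it contains a principal angle of every pair
$(K_1',K_2')$ for which $\varepsilon$ is sufficiently small.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi'$ and $U'_r$ refer to $(K_1',K_2')$. By Fact~\ref{fact:moreau},
$\norm{\Pro_K\cdot}$ is the support function of $K\cap\mathbf{B}_{\HH}$. Hence
$|\varphi-\varphi'|\le\varepsilon$.

\ref{st:weyl}: We have $U_s\subseteq U'_{s'}\subseteq U'_{t'}\subseteq U_t$.

\ref{st:lsc}: Fix $s<t$ in $I$ such that $\rH_*(U_s)\to\rH_*(U_t)$ is not bijective.

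\emph{Case~1:} Some nonzero class of $U_s$ vanishes in $U_t$. It comes from $U_r$ for
some $r<s$ in $I$. Fix $s'\in\left]r,s\right[$ and $t'>t$ in $I$. For small
$\varepsilon$, we have
$U_r\subseteq U'_{s'}\subseteq U_s\subseteq U_t\subseteq U'_{t'}$, so
$\rH_*(U'_{s'})\to\rH_*(U'_{t'})$ is not injective.

\emph{Case~2:} Some class of $U_t$ does not come from $U_s$. It comes from $U_r$ for
some $r\in\left]s,t\right[$. Fix $s'<s$ in $I$ and $t'\in\left]r,t\right[$. For small
$\varepsilon$, we have
$U'_{s'}\subseteq U_s\subseteq U_r\subseteq U'_{t'}\subseteq U_t$, so
$\rH_*(U'_{s'})\to\rH_*(U'_{t'})$ is not surjective.

In either case, $[s',t']$ contains a principal angle of $(K_1',K_2')$.
\end{proof}

The next result is the counterpart of \cite[Proposition~3.3 and Lemma~3.5]{BOW} for
higher angles.

\begin{theorem}\label{thm:vectors}
Let $\theta\ne\pi/2$ be a principal angle of $(K_1,K_2)$ and set $c:=\cos\theta$.
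Assume that $\dim\HH<\infty$, or that $\theta<\pi/2$ and one of the cones lies in a
finite-dimensional subspace. Then there are unit vectors $x\in K_1$ and $y\in K_2$ with
\[
\innp{x,y}=c,\qquad y-cx\in K_1^{\ominus},\qquad x-cy\in K_2^{\ominus}.
\]
If $\theta<\pi/2$, then $(\Pro_1\Pro_2)^jx=c^{2j}x$ for all $j\in\mathbb{N}$.
\end{theorem}

\begin{proof}
The gradient of $\varphi$ along $\Sph_{\HH}$ is $2v$, where
$v(z):=\Pro_1z+\Pro_2z-(1+\varphi(z))z$. The tangent field $v$ is bounded and
Lipschitz, so it has a global flow, along which $\varphi$ has derivative
$2\norm{v}^2$. Suppose that, for some $\eta>0$, we had $\norm{v(z)}\ge\eta$ whenever
$|\varphi(z)-c|\le\eta$. If $s<t$ have cosines within $\eta$ of $c$, then the forward
flow leaves $U_s$ and $U_t$ invariant and carries $U_t$ into $U_s$ by time $2/\eta$.
The inclusion $U_s\subseteq U_t$ is then a homotopy equivalence, contrary to the
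choice of $\theta$. Hence there are unit vectors $z_j$ with
\[
\Pro_1z_j+\Pro_2z_j-(1+c)z_j\to0.
\]

If $\dim\HH<\infty$, then a subsequence of $(z_j)$ converges. In the other case, let
$K_1$ be the finite-dimensional cone. Along a subsequence, $\Pro_1z_j$ converges, and
so does $d_j:=(1+c)z_j-\Pro_2z_j$. Because $\norm{d_i-d_j}\ge c\norm{z_i-z_j}$ and
$c>0$, this subsequence of $(z_j)$ converges as well.

Let $z$ be the limit, and set $x:=\Pro_1z$ and $y:=\Pro_2z$. Then $x+y=(1+c)z\ne0$. By
Fact~\ref{fact:moreau}, $y-cx=(1+c)(z-x)$ lies in $K_1^{\ominus}$ and is orthogonal to
$x$. Likewise, $x-cy$ lies in $K_2^{\ominus}$ and is orthogonal to $y$. Thus
$\innp{x,y}=c\norm{x}^2=c\norm{y}^2$, so $\norm{x}=\norm{y}>0$ and we may normalize.
If $c>0$, then Fact~\ref{fact:moreau} gives $\Pro_2x=cy$ and $\Pro_1y=cx$.
\end{proof}

\subsection*{Polar cones}

Polarity exchanges strict and nonstrict inequalities, so we state the next result for
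the right limits $\beta_k^+(s,t):=\sup_{t'>t}\beta_k(s,t')$.

\begin{theorem}\label{thm:duality}
Assume that $\dim\HH=n<\infty$. Then the following hold:
\begin{enumerate}
\item\label{du:betti} For $0\le k\le n$ and $0<s\le t<\pi$,
\[
\beta_k^+(K_1,K_2;s,t)=\beta_{n-k}^+(K_1^{\ominus},K_2^{\ominus};\pi-t,\pi-s).
\]
\item\label{du:angles} $\theta$ is a principal angle of $(K_1,K_2)$ if and only if
$\pi-\theta$ is a principal angle of $(K_1^{\ominus},K_2^{\ominus})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Mark the objects belonging to the polar pair by a star. Fact~\ref{fact:moreau} gives
$\varphi^*=-\varphi$, so $U^*_{\pi-r}=\{\varphi<\cos r\}$. Set
$F_r:=\Sph_{\HH}\smallsetminus U_r=\{\varphi\le\cos r\}$. Because
$K_i^{\ominus\ominus}=K_i$, it suffices to prove one inequality in \ref{du:betti} and
one implication in \ref{du:angles}.

\ref{du:betti}: Let $s'<s$ and $t'>t$. By Fact~\ref{fact:alex}, $\beta_k(s',t')$ is
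the rank of $\check H^{n-k-1}(F_{s'})\to\check H^{n-k-1}(F_{t'})$. The inclusions
$F_{t'}\subseteq U^*_{\pi-t}\subseteq U^*_{\pi-s'}\subseteq F_{s'}$ show that this rank
is at most $\beta^*_{n-k}(\pi-t,\pi-s')$. Take the supremum over $s'<s$, using
Fact~\ref{fact:hom}\ref{hom:limit} on the left-hand side, and then over $t'>t$.

\ref{du:angles}: Suppose that $\pi-\theta$ is not a principal angle of the polar pair.
Then there is an open interval $I\ni\theta$ such that all inclusions among the sets
$U^*_{\pi-r}$, $r\in I$, induce bijections in homology, and hence in cohomology. For
every $t$, the sets $U^*_{\pi-r}$ with $r<t$ form a neighbourhood base of $F_t$.
Therefore, for $r<s<t$ in $I$, the space $\rH^*(U^*_{\pi-r})$ maps bijectively onto
both $\check H^*(F_s)$ and $\check H^*(F_t)$. So $\check H^*(F_s)\to\check H^*(F_t)$ is
bijective, and by Fact~\ref{fact:alex} so is $\rH_*(U_s)\to\rH_*(U_t)$.
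\end{proof}

\begin{remark}
Let $\dim\HH=n<\infty$.
\begin{enumerate}
\item By Example~\ref{ex:linear}\ref{lin:sub}, Theorem~\ref{thm:duality} contains the
classical fact that $(M,N)$ and $(M^{\perp},N^{\perp})$ have the same Jordan angles in
$\left]0,\pi/2\right[$, and hence the same Friedrichs angle. That fact combines
polarity with the symmetry of the principal angles about $\pi/2$. Only the symmetry is
lost for cones.
\item Suppose that $K_1\cap K_2=\{0\}=K_1^{\ominus}\cap K_2^{\oplus}$, and set
$K:=K_1\times(-K_2)$. By compactness, $\Omega_t(K_1,-K_2)=K\smallsetminus\{0\}$ for $t$
near $\pi$, and $\Omega_t(K_1^{\ominus},K_2^{\oplus})=\varnothing$ for $t$ near $0$.
Theorem~\ref{thm:duality}\ref{du:betti} with $k=n$ yields
$\rH_{n-1}(K\smallsetminus\{0\})\ne0$. If some $w\in K$ had $-w\notin K$, then
$K\smallsetminus\{0\}$ would be star-shaped with respect to $w$. Hence both cones are
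subspaces. This is the finite-dimensional case of \cite[Theorem~4.11]{BOW}.
\end{enumerate}
\end{remark}

\section{Jordan's list up to a factor of two}\label{sec:main}

\subsection*{Comparison of two homology classes}

The following lemma is the heart of the paper. It rests on an alternative for two unit
vectors: either the segment between them stays at distance at least $\frac12$ from the
origin, or their inner product is less than $-\frac12$.

\begin{lemma}\label{lem:key}
Let $K$ be a convex cone in a Hilbert space $\mathcal{X}$, and let $A$ and $B$ be
bounded linear operators from $\mathcal{X}$ into Hilbert spaces. For $\tau>0$, set
\[
\Gamma(\tau):=\{v\in K:\norm{Bv}<\tau\norm{Av}\}.
\]
Let $0<\sigma\le\tau$ and $q\le p$. Suppose that $\alpha\in\rH_p(\Gamma(\sigma))$ has a
nonzero image in $\rH_p(\Gamma(2\sigma))$, and let $\gamma\in\rH_q(\Gamma(\tau))$.
Then, in $\rH_*(\Gamma(2\tau))$, the image of $\gamma$ is a scalar multiple of the
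image of $\alpha$. In particular, it is zero if $q<p$.
\end{lemma}

\begin{proof}
If $q=-1$ and the image of $\gamma$ is nonzero, then all four sets are empty, $p=-1$,
and the claim is clear. So let $0\le q\le p$, and assume that the claim fails. We use
the same letter for a class and for its images under inclusions. By
Fact~\ref{fact:hom}\ref{hom:cross}, there are $a\in H^p(\Gamma(2\sigma))$ and
$b\in H^q(\Gamma(2\tau))$ such that
\begin{equation}\label{eq:ab}
a(\alpha)=1,\qquad b(\gamma)=1,\qquad b(\alpha)=0.
\end{equation}
By Fact~\ref{fact:hom}\ref{hom:complex}, we have $\alpha=f_*\alpha'$ and
$\gamma=g_*\gamma'$, where $f\colon W\to\Gamma(\sigma)$ and $g\colon Z\to\Gamma(\tau)$
are continuous maps on finite simplicial complexes, $\dim Z\le q$, and
$\alpha',\gamma'$ are reduced classes. After a radial homotopy, we may assume that
$\norm{Af}\equiv1\equiv\norm{Ag}$. Then $\norm{Bf}<\sigma\le\tau$ and $\norm{Bg}<\tau$.
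We shall cover $Z\times W$ by two open sets.

\emph{Step~1:} Set
\[
V:=\{(z,w)\in Z\times W:[g(z),f(w)]\subseteq\Gamma(2\tau)\}.
\]
This set is open, because segments are compact and $\Gamma(2\tau)$ is open in the convex
set $K$. On $V$, the maps $(z,w)\mapsto g(z)$ and $(z,w)\mapsto f(w)$ are homotopic in
$\Gamma(2\tau)$. Hence
\begin{equation}\label{eq:V}
g^*b\times1-1\times f^*b\quad\text{restricts to zero on }V.
\end{equation}
If $\innp{Ag(z),Af(w)}\ge-\frac12$ and $v=(1-\mu)g(z)+\mu f(w)$ with $0\le\mu\le1$, then
\[
\norm{Av}^2\ge1-3\mu(1-\mu)\ge\tfrac14\quad\text{and}\quad\norm{Bv}<\tau,
\]
so $v\in\Gamma(2\tau)$. Consequently,
\begin{equation}\label{eq:notV}
(z,w)\notin V\quad\Rightarrow\quad\innp{Ag(z),Af(w)}<-\tfrac12.
\end{equation}

\emph{Step~2:} For $z\in Z$, set
\[
C(z):=\{v\in K:\norm{Bv}<-2\sigma\innp{Av,Ag(z)}\}.
\]
This set is convex, and it lies in $\Gamma(2\sigma)$ by Cauchy--Schwarz. Because
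$\norm{Bf}<\sigma$, \eqref{eq:notV} shows that $f(w)\in C(z)$ whenever $(z,w)\notin V$.

For every $v\in K$, the set $\{z\in Z:v\in C(z)\}$ is open. The union $Z'$ of these
sets contains the projection $Z''$ of $(Z\times W)\smallsetminus V$ to $Z$, and $Z''$ is
compact. After subdividing $Z$, we find a subcomplex $Z_0$ with
$Z''\subseteq\operatorname{int}Z_0$ and $Z_0\subseteq Z'$. Cover $Z_0$ by finitely many
sets $\{z:v_i\in C(z)\}$, take a subordinate partition of unity $(\chi_i)$ on $Z_0$,
and set $h:=\sum_i\chi_iv_i$. Then $h\colon Z_0\to\Gamma(2\sigma)$ is continuous and
$h(z)\in C(z)$ for all $z\in Z_0$.

Here we use the hypothesis on the degrees. Since $\dim Z\le q\le p$, we have
$H^{p+1}(Z,Z_0)=0$. So $h^*a\in H^p(Z_0)$ is the restriction of some $e\in H^p(Z)$.
The set
\[
O:=\{(z,w)\in(\operatorname{int}Z_0)\times W:f(w)\in C(z)\}
\]
is open, and $O\cup V=Z\times W$. For $(z,w)\in O$, we have
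$[f(w),h(z)]\subseteq C(z)\subseteq\Gamma(2\sigma)$. Hence
\begin{equation}\label{eq:O}
1\times f^*a-e\times1\quad\text{restricts to zero on }O.
\end{equation}

\emph{Step~3:} By Fact~\ref{fact:hom}\ref{hom:cup}, the cup product of the classes in
\eqref{eq:O} and \eqref{eq:V} vanishes, that is,
\[
0=\pm\,g^*b\times f^*a-1\times(f^*a\smile f^*b)-(e\smile g^*b)\times1+e\times f^*b.
\]
Evaluate this identity on $\gamma'\times\alpha'$. The two middle terms give $0$,
because $\gamma'$ and $\alpha'$ are reduced. By \eqref{eq:ab}, the last term gives
$\pm e(\gamma')b(\alpha)=0$, and the first gives $\pm b(\gamma)a(\alpha)=\pm1$. This
contradiction proves the lemma.
\end{proof}

\subsection*{The structure theorem}

Recall that $\tan(\hat t/2)=2\tan(t/2)$.

\begin{theorem}\label{thm:main}
There exist numbers $0=a_0\le b_0\le a_1\le b_1\le\cdots\le\pi$ such that, for all
$k\in\mathbb{N}$ and $0<s\le t<\pi$,
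\begin{equation}\label{eq:main}
\beta_k(s,\hat t\,)=
\begin{cases}
1,&\text{if }a_k<s\le t\le b_k;\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
In particular, $\sum_{k\in\mathbb{N}}\beta_k(s,\hat s)\le1$. If $a_k<b_k$, then $a_k$ is
a principal angle unless $a_k=0$, and $\hat b_k$ is a principal angle unless $b_k=\pi$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:key} with $K=K_1\times K_2$, $A(x,y)=x+y$ and $B(x,y)=x-y$. By
Lemma~\ref{lem:models}\ref{mod:tan}, $\Omega_t=\Gamma(\tan(t/2))$ and
$\Omega_{\hat t}=\Gamma(2\tan(t/2))$. Set
\[
J_k:=\{s\in\left]0,\pi\right[ ~:~ \beta_k(s,\hat s)\ne0\}.
\]

\emph{Step~1: $J_k$ is an interval that determines $\beta_k(s,\hat t\,)$.} Let $s\le t$.
For $r\in[s,t]$, we have
$\Omega_s\subseteq\Omega_r\subseteq\Omega_{\hat r}\subseteq\Omega_{\hat t}$. Hence
$\beta_k(s,\hat t\,)\ne0$ implies $[s,t]\subseteq J_k$. Conversely, let $s,t\in J_k$,
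and let $\alpha\in\rH_{k-1}(\Omega_s)$ be any class that is nonzero in
$\Omega_{\hat s}$. By Lemma~\ref{lem:key}, the range of
$\rH_{k-1}(\Omega_t)\to\rH_{k-1}(\Omega_{\hat t})$ is spanned by the image of $\alpha$.
This range is nonzero. So $\alpha$ is nonzero in $\Omega_{\hat t}$, and
$\beta_k(s,\hat t\,)=1$. Thus $J_k$ is an interval, and $\beta_k(s,\hat t\,)$ is $1$ if
$s,t\in J_k$ and $0$ otherwise.

\emph{Step~2: The endpoints.} Let $J_k\ne\varnothing$, and set $a_k:=\inf J_k$ and
$b_k:=\sup J_k$. Take $s\in J_k$ and $\alpha$ as in Step~1. By
Fact~\ref{fact:hom}\ref{hom:limit}, $\alpha$ comes from $\Omega_r$ for some $r<s$, and
then $r\in J_k$. Hence $a_k\notin J_k$. If $b_k<\pi$, then $\alpha$ is nonzero in
$\Omega_{\hat t}$ for every $t\ge s$ in $J_k$, and therefore in the union
$\Omega_{\hat b_k}$ of these sets. Hence
$J_k=\left]a_k,b_k\right]\cap\left]0,\pi\right[$.

\emph{Step~3: The order.} Let $l<k$, $s\in J_k$ and $t\ge s$. Lemma~\ref{lem:key} gives
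$\beta_l(t,\hat t\,)=0$. So every point of $J_l$ is smaller than every point of $J_k$.
If $J_0=\{s:\Omega_{\hat s}=\varnothing\}$ is nonempty, then its infimum is $0$. For the
empty sets $J_k$, define recursively $a_k:=b_k:=b_{k-1}$, where $b_{-1}:=0$. This proves
\eqref{eq:main} with the stated ordering.

Finally, let $a_k<b_k$. If $a_k>0$, then $\beta_k(a_k,\hat s)=0<\beta_k(s,\hat s)$ for
all $s\in J_k$, so $\rH_*(\Omega_{a_k})\to\rH_*(\Omega_s)$ is not surjective. If
$b_k<\pi$, then $\beta_k(b_k,\hat t\,)=0<\beta_k(b_k,\hat b_k)$ for all $t>b_k$, so
$\rH_*(\Omega_{\hat b_k})\to\rH_*(\Omega_{\hat t})$ is not injective.
\end{proof}

For instance, if $[s,\hat s]$ contains no principal angle, then $\Omega_s$ is empty or
has the homology of a point or of a sphere. The next corollary exhibits a model for
\eqref{eq:main}.

\begin{corollary}\label{cor:model}
Let $m\ge1$. Then there are a half-subspace $M^+$ and a subspace $N$ of $\RR^{2m+2}$
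such that
\[
\beta_k(K_1,K_2;s,\hat t\,)=\beta_k(M^+,N;s,t)
\quad\text{whenever }k\le m\text{ and }0<s\le t\le\pi/2.
\]
If $\dim\HH\le m$, then this holds for all $k\in\mathbb{N}$.
\end{corollary}

\begin{proof}
Replace every $a_k$ and $b_k$ by its minimum with $\pi/2$; this does not affect
\eqref{eq:main} for $t\le\pi/2$. By Fact~\ref{fact:FP}, there is a symmetric matrix $G$
with eigenvalues $\cos^2b_0,\dots,\cos^2b_m$ whose leading $m\times m$ submatrix has
eigenvalues $\cos^2a_1,\dots,\cos^2a_m$. The map
$v\mapsto(G^{1/2}v,(\Id-G)^{1/2}v)$ is an isometry from $\RR^{m+1}$ into $\RR^{2m+2}$.
Let $M$, $M'$ and $M^+$ be the images of $\RR^{m+1}$, $\RR^m\times\{0\}$ and
$\RR^m\times\RR_+$, and let $N:=\RR^{m+1}\times\{0\}$. Then $\theta_{k+1}(M,N)=b_k$ and
$\theta_k(M',N)=a_k$ for $k\le m$, so Example~\ref{ex:linear}\ref{lin:half} gives the
identity. If $k>m\ge\dim\HH$, then the right-hand side vanishes by the same example, and
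the left-hand side vanishes because $U_s$ is open in a sphere of dimension less than
$k-1$.
\end{proof}

\subsection*{Sharpness}

Immediately below the factor $2$, the bound $1$ in Theorem~\ref{thm:main} gives way to
exponential growth in the dimension.

\begin{example}\label{ex:sharp}
Let $0<s\le t\le\pi/2$ with $t<\hat s$, and let $m\ge1$. Let $\Delta\subseteq\RR^2$ be a
solid equilateral triangle with centre $0$ and inradius $\cot(t/2)$. Set
$C_{\pm}:=\RR_+(\Delta\times\{\pm1\})\subseteq\RR^3$. Then the polyhedral cones
$K_1:=C_+^m$ and $K_2:=C_-^m$ in $\RR^{3m}$ satisfy $\beta_m(s,t)\ge2^m$.
\end{example}

\begin{proof}
Let $p_1,p_2,p_3$ be the vertices of $\Delta$. Removing the three segments that join $0$
to the midpoints of the edges splits $\Delta$ into three relatively open regions, one
around each vertex.

Let $w=(x,y)\in\Omega_t(C_+,C_-)$. Then $\innp{x,y}>\norm{x}\norm{y}\cos t\ge0$, so $x$
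and $y$ are positive multiples of $(p,1)$ and $(p',-1)$ for some $p,p'\in\Delta$. We
claim that $p$ lies on none of the three segments. Otherwise, $p=\lambda e$, where $e$
is the outer unit normal of an edge and $0\le\lambda\le\cot(t/2)$. In the plane with
basis $(e,0),(0,1)$, the vector $x$ has polar angle in $[t/2,\pi/2]$. Because
$\innp{p',e}\le\cot(t/2)$, the projection of $y$ onto this plane has polar angle in
$\left]-\pi,-t/2\right]$. The difference lies in $\left[t,3\pi/2\right[$, where the
cosine is at most $\cos t$. Thus $\innp{x,y}\le\norm{x}\norm{y}\cos t$, which is false.
So the index $j(w)\in\{1,2,3\}$ of the region containing $p$ is a locally constant
function on $\Omega_t(C_+,C_-)$.

Since $\norm{p_j}=2\cot(t/2)$ and $t<\hat s$, Lemma~\ref{lem:models}\ref{mod:tan} shows
that $((p_j,1),(p_j,-1))\in\Omega_s(C_+,C_-)$. Let $w_j$ be the positive multiple of
this pair with $q_t(w_j)=-1$, where $q_t$ is given by \eqref{eq:q}. Let
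$Y:=\RR_+e_1\cup\RR_+e_2\cup\RR_+e_3\subseteq\RR^3$. Define continuous maps
$\iota\colon Y\to C_+\times C_-$ and $\psi\colon C_+\times C_-\to Y$ by
\[
\iota(\lambda e_j):=\lambda w_j,\qquad
\psi(w):=\begin{cases}\sqrt{-q_t(w)}\,e_{j(w)},&\text{if }q_t(w)<0;\\
0,&\text{otherwise.}\end{cases}
\]
Then $\psi\circ\iota$ is the identity. On $K_1\times K_2\cong(C_+\times C_-)^m$, the
form $q_r$ is the sum of the forms of the factors. Acting factorwise, $\iota$ therefore
maps $Y^m\smallsetminus\{0\}$ into $\Omega_s(K_1,K_2)$, and $\psi$ maps
$\Omega_t(K_1,K_2)$ into $Y^m\smallsetminus\{0\}$. Hence
$\beta_m(s,t)\ge\dim\rH_{m-1}(Y^m\smallsetminus\{0\})$. The space
$Y^m\smallsetminus\{0\}$ deforms radially onto the join of $m$ three-point sets, which
is homotopy equivalent to a wedge of $2^m$ spheres of dimension $m-1$.
\end{proof}

\section{Applications and conclusion}\label{sec:appl}

Angles between convex sets were introduced to describe rates of projection methods.
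For two subspaces of a Euclidean space, the starting points from which simultaneous
projections decay more slowly than a given rate form the complement of a spectral
subspace. For cones, the homology of this set is that of $\Omega_t$, so
Theorem~\ref{thm:main} applies to it.

\begin{theorem}\label{thm:rates}
Let $0<\lambda<1$ and $T:=(1-\lambda)\Id+\frac{\lambda}{2}(\Pro_1+\Pro_2)$. Then
$\rho(z):=\lim_j\norm{T^{j+1}z}/\norm{T^jz}$ exists for every $z\ne0$. For $0<t<\pi$,
the map $(x,y)\mapsto x+y$ induces an isomorphism from the homology of $\Omega_t$ onto
that of
\[
\Sigma_t:=\{z\in\HH\smallsetminus\{0\}:\rho(z)>1-\lambda\sin^2(t/2)\}.
\]
Consequently, $\beta_k(s,t)$ is the rank of
$\rH_{k-1}(\Sigma_s)\to\rH_{k-1}(\Sigma_t)$.
\end{theorem}

\begin{proof}
The operator $T$ is Lipschitz and strongly monotone, hence a homeomorphism of $\HH$,
and $T0=0$. Fact~\ref{fact:moreau} gives
$\innp{\Pro_iz,v}\le\norm{\Pro_iz}\norm{\Pro_iv}$, so by Cauchy--Schwarz,
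\begin{equation}\label{eq:CS}
\innp{Tz,v}\le\sqrt{\innp{Tz,z}\innp{Tv,v}}.
\end{equation}
For $z\ne0$, set $R(z):=\innp{Tz,z}/\norm{z}^2$. Then $0<R(z)\le\norm{Tz}/\norm{z}$,
and \eqref{eq:CS} with $v=Tz$ gives $(\norm{Tz}/\norm{z})^2\le R(z)R(Tz)$. Thus
$R(z)\le\norm{Tz}/\norm{z}\le R(Tz)$. It follows that $\rho(z)$ exists and equals
$\sup_jR(T^jz)$.

Set $r:=1-\lambda\sin^2(t/2)$ and $G:=\{z\ne0:R(z)>r\}=\RR_{++}U_t$. Then
$T(G)\subseteq G$, and $\Sigma_t$ is the increasing union of the open sets $T^{-j}(G)$.
For $z\in G$, the convex set $\{v:\innp{Tz,v}>\sqrt{r\innp{Tz,z}}\,\norm{v}\}$ lies in
$G$ by \eqref{eq:CS}. It contains $z$, and it contains $Tz$ because
$\norm{Tz}^2\ge R(z)\innp{Tz,z}$. Hence $T\colon G\to G$ is homotopic to the identity.
The homeomorphisms $T^j$ and $T^{j+1}$ transform the inclusion
$T^{-j}(G)\subseteq T^{-j-1}(G)$ into this map. By Fact~\ref{fact:hom}\ref{hom:limit},
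the inclusion $G\subseteq\Sigma_t$ therefore induces an isomorphism in homology. Now
apply Lemma~\ref{lem:models}\ref{mod:sphere}.
\end{proof}

Our two lemmas also apply outside the study of angles. The first yields a law of
inertia for cones.

\begin{theorem}\label{thm:inertia}
Let $Q$ be an invertible bounded self-adjoint operator on $\HH$, let $E$ be its negative
spectral subspace, and let $K\subseteq\HH$ be a nonempty closed convex cone. Then there
is an open set $U\subseteq\Sph_E$ such that
\[
\{x\in K:\innp{x,Qx}<0\}\quad\text{and}\quad
\{u\in K^{\ominus}\smallsetminus\{0\}:\innp{u,Q^{-1}u}\le0\}
\]
are homotopy equivalent to $U$ and to $\Sph_E\smallsetminus U$, respectively.
\end{theorem}

\begin{proof}
With $D:=|Q|^{1/2}$, we have $Q=D(\Id-2\Pro_E)D$ and
$(DK)^{\ominus}=D^{-1}K^{\ominus}$. So we may assume that $Q=Q^{-1}=\Id-2\Pro_E$. Apply
Lemma~\ref{lem:transfer} with $L=\Pro_E\colon\HH\to E$ and $\lambda^2=\frac12$. The two
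sets are then homotopy equivalent to $\{z\in\Sph_E:\norm{\Pro_Kz}^2>\frac12\}$ and
$\{z\in\Sph_E:\norm{\Pro_{K^{\ominus}}z}^2\ge\frac12\}$. These are complementary by
Fact~\ref{fact:moreau}.
\end{proof}

If both sets in Theorem~\ref{thm:inertia} are empty, then $E=\{0\}$. For matrices, this
case is the criterion of Han and Mangasarian \cite{HM} for positive definiteness. The
second lemma restricts the homology of arbitrary subsets of a sphere.

\begin{corollary}\label{cor:sphere}
Let $X\subseteq\Sph_{\HH}$ be nonempty, let $r>\pi/3$, and let $X_r$ be the set of unit
vectors making an angle less than $r$ with some point of $X$. Then
$\rH_*(X)\to\rH_*(X_r)$ has total rank at most $1$.
\end{corollary}

\begin{proof}
We may assume that $r<\pi/2$. In Lemma~\ref{lem:key}, take
$K=\RR_{++}(\operatorname{conv}X\times\{1\})$, $A(v,h)=v$, $B(v,h)=h$ and
$\sigma=\tau=1/(2\cos r)>1$. The lemma shows that
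$\rH_*(\Gamma(\sigma))\to\rH_*(\Gamma(2\sigma))$ has total rank at most $1$. The map
$x\mapsto(x,1)$ sends $X$ into $\Gamma(\sigma)$. If $(v,h)\in\Gamma(2\sigma)$, then
$v/h\in\operatorname{conv}X$, so some $x\in X$ satisfies
$\innp{x,v/\norm{v}}\ge\norm{v}/h>\cos r$. Hence $(v,h)\mapsto v/\norm{v}$ sends
$\Gamma(2\sigma)$ into $X_r$. The composition of these maps is the inclusion
$X\subseteq X_r$.
\end{proof}

Three equally spaced points on a great circle show that the conclusion fails for
$r=\pi/3$. A related threshold, attained by the Veronese planes, appears in Petrunin's
sphere theorem for smooth submanifolds with small normal curvatures \cite{Petrunin}.

To summarize, the principal angles of two closed convex cones are stable
(Theorem~\ref{thm:stable}) and, in finite dimensions, obey an exact polarity law
(Theorem~\ref{thm:duality}). In every Hilbert space, the classes that survive a doubling
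of $\tan(t/2)$ are described by two interlacing lists (Theorem~\ref{thm:main}), and no
smaller factor has this property (Example~\ref{ex:sharp}). These statements are
homological, and the lists may depend on the field $\mathbb{F}$. We do not claim that
they classify pairs of cones up to isometry, or that the model in
Corollary~\ref{cor:model} is metrically close to the given pair.

\end{document}
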